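\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{defi}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}

\renewcommand{\rho}{\varrho}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}

\title{A direct proof of the spectral gap estimate\\ for simple slice sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Natarovskii, Rudolf and Sprungk that
simple slice sampling has spectral gap at least $1/(k+1)$ whenever the level-set
function of the target lies in their class $\Lambda_k$. The proof consists of two
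integrations by parts on a half-line and the Cauchy--Schwarz inequality. It uses no
coupling, no comparison with a second Markov chain and no spectral theory. We also
shorten the proof of their Wasserstein contraction theorem, on which the gap
estimate no longer depends.
\end{abstract}

\noindent\textbf{Classification. Primary: 65C40; Secondary: 60J22, 26D10.}

\section{Introduction}

Many distributions in statistics are given by a density whose integral is unknown,
and are therefore sampled by Markov chains. Let $G\subseteq\mathbb{R}^d$ be a Borel
set and let $\rho\colon G\to(0,\infty)$ be measurable with
$Z:=\int_G\rho(x)\dd x\in(0,\infty)$. The target distribution is
\[
\pi(A)=\frac1Z\int_A\rho(x)\dd x,\qquad A\in\mathcal{B}(G).
\]
Slice samplers, see \cite{Ne03}, approach $\pi$ by moving inside the level sets
$G(t):=\{x\in G\mid\rho(x)\ge t\}$. We are concerned with the basic version, simple
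slice sampling.

\begin{alg}\label{alg}
A transition from $X_n=x$ to $X_{n+1}$ has two steps:
\begin{enumerate}
\item Choose a level $T_n$ uniformly at random in $(0,\rho(x))$.
\item Choose $X_{n+1}$ uniformly at random in $G(T_n)$.
\end{enumerate}
\end{alg}

We write $U_\rho$ for the transition kernel and for its Markov operator. With
$L_2^0(\pi)$ the space of square integrable functions of mean zero, the spectral
gap is
\[
\gap_\pi(U_\rho):=1-\|U_\rho\|_{L_2^0(\pi)\to L_2^0(\pi)}.
\]

Roberts and Rosenthal \cite{RR99} and Mira and Tierney \cite{MT02} gave conditions
for geometric and uniform ergodicity of this chain. Explicit bounds on the gap are
due to Natarovskii, Rudolf and Sprungk \cite{NRS21}. They are stated in terms of the
level-set function $\ell_\rho(t):=\lambda_d(G(t))$, where $\lambda_d$ is Lebesgue
measure. Rudolf and Sch\"ar \cite{RS24} extended them to other reference measures,
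and Sch\"ar \cite{Sc23} to non-integer values of the parameter $k$ below. Bounds of
this type are the input for comparison results on implementable slice samplers
\cite{PRSW24,RS26}. For recent work on Wasserstein convergence see \cite{Ha26}.

The proof of the gap estimate in \cite{NRS21} has four stages:
\begin{enumerate}
\item A coupling gives Wasserstein contraction for rotationally invariant
log-concave targets.
\item A general theorem on reversible chains \cite{CW94,Ol09} converts this
contraction into a spectral gap.
\item The chain $(T_n)$ is shown to have the same gap as $(X_n)$, and a kernel that
depends only on $\ell_\rho$.
\item A rotationally invariant log-concave density on $\mathbb{R}^k$ with level-set
function $\ell_\rho$ is constructed.
\end{enumerate}
The extensions in \cite{RS24,Sc23} follow the same plan, and we know of no other
proof. Here we reprove both main results of \cite{NRS21}, independently of each
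other. Our proof of the gap estimate uses none of the four stages.

\medskip
\noindent\textbf{First main result (Theorem~\ref{thm:W}):}
For rotationally invariant log-concave targets, $U_\rho$ contracts the Wasserstein
distance by the factor $d/(d+1)$. We keep the coupling of \cite{NRS21}. Our only
contribution here is a shorter verification, without inverse functions or case
distinctions.

\medskip
\noindent\textbf{Second main result (Theorem~\ref{thm:gap}):}
If $\ell_\rho$ belongs to the class $\Lambda_k$ of Definition~\ref{def:Lambda}, then
\[
\gap_\pi(U_\rho)\ge\frac1{k+1}.
\]
The new proof starts from the fact that $U_\rho f=h(-\log\rho)$ for a function $h$
of one real variable. If $m$ is the stationary density of $-\log T_n$, then
\[
\langle f,U_\rho f\rangle_\pi-\|U_\rho f\|_{2,\pi}^2
\;=\;\int (h')^2\,m\dd s\;\ge\;\frac1k\Var_\pi(U_\rho f).
\]
The equality and the inequality take one integration by parts each, and the theorem
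follows from them by the Cauchy--Schwarz inequality. The tools are classical: they
go back to the usual proof of Hardy's inequality \cite{HLP52} and to the variance
bounds of Chen \cite{Ch82} and Cacoullos \cite{Ca82}, see Remarks~\ref{rem:identity}
and~\ref{rem:variance}. Applying a Poincar\'e inequality to a smoothed version of $f$
is also the strategy of Andrieu and Power \cite{AP26}, who use it for Metropolis
chains and chains dominating a random walk.

\medskip
Section~\ref{sec:W} fixes notation and treats the Wasserstein contraction.
Section~\ref{sec:gap} proves the gap estimate. It ends with two supplements that the
proof does not need: a weaker hypothesis, which covers every log-concave density,
and a family of targets for which the bound is attained.

\section{Wasserstein contraction}\label{sec:W}

Since $\ell_\rho(t)\le Z/t$, the uniform distribution $U_t$ on $G(t)$ is defined
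whenever $\ell_\rho(t)>0$. Put $V:=-\log\rho$. The substitution $t=e^{-s}$ turns the
kernel of Algorithm~\ref{alg} into\footnote{We disregard the null set of points $x$
at which $\rho(x)$ exceeds the essential supremum of $\rho$. In
Theorem~\ref{thm:W} this set is empty.}
\begin{equation}\label{eq:kernel}
U_\rho(x,A)=\frac1{\rho(x)}\int_0^{\rho(x)}U_t(A)\dd t
=e^{V(x)}\int_{V(x)}^\infty U_{e^{-s}}(A)\,e^{-s}\dd s.
\end{equation}
Thus the next state is uniform on $\{V\le V(x)+E\}$, where $E$ is a standard
exponential random variable. By Fubini's theorem,
\[
\int_G U_\rho(x,A)\,\pi(\mathrm{d}x)
=\frac1Z\int_0^\infty\lambda_d(A\cap G(t))\dd t=\pi(A),
\]
so $\pi$ is stationary. The Wasserstein distance $W(\mu,\nu)$ is the infimum of
$\mathbb{E}|X-X'|$ over all random pairs with $X\sim\mu$ and $X'\sim\nu$, where
$|\cdot|$ is the Euclidean norm.

\begin{thm}[{\cite[Theorem~2.1]{NRS21}}]\label{thm:W}
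Let $R\in(0,\infty]$, $G=\{x\in\mathbb{R}^d\mid |x|<R\}$ and
$\rho(x)=e^{-\varphi(|x|)}$, where $\varphi\colon[0,R)\to\mathbb{R}$ is convex and
strictly increasing. Then
\[
W(U_\rho(x,\cdot),U_\rho(y,\cdot))\le\frac{d}{d+1}\,\big||x|-|y|\big|,
\qquad x,y\in G.
\]
\end{thm}

\begin{proof}
Assume $\delta:=|y|-|x|\ge0$. Up to a null set, $\{V\le V(x)+E\}$ is the centered
ball of finite radius
\[
b_x:=\sup\{w\in[\,|x|,R)\mid\varphi(w)-\varphi(|x|)\le E\}.
\]
Define $b_y$ with the same $E$. Then $b_x\le b_y$, because $V(x)\le V(y)$. If $w$ is
admissible in the supremum defining $b_y$, then convexity gives
\[
\varphi(w-\delta)-\varphi(|x|)\le\varphi(w)-\varphi(|y|)\le E,
\]
so $w-\delta$ is admissible for $b_x$. Hence $0\le b_y-b_x\le\delta$. Let $Y$ be
uniform on the unit ball and independent of $E$. Then $b_xY\sim U_\rho(x,\cdot)$ and
$b_yY\sim U_\rho(y,\cdot)$, and
\[
\mathbb{E}|b_xY-b_yY|\le\delta\,\mathbb{E}|Y|=\frac{d}{d+1}\,\delta.\qedhere
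\]
\end{proof}

\section{Spectral gap estimate}\label{sec:gap}

We return to a general density $\rho$. The inner product and norm of $L_2(\pi)$ are
denoted by $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_{2,\pi}$. By stationarity
and Jensen's inequality, the operator
$U_\rho f(x):=\int_G f(y)\,U_\rho(x,\mathrm{d}y)$ preserves the mean and has norm at
most one on $L_2(\pi)$. The hypothesis on $\rho$ is that of
\cite[Definition~3.9]{NRS21}, except that $k$ need not be an integer.

\begin{defi}\label{def:Lambda}
Let $k>0$ and $t^*:=\sup\{t>0\mid\ell_\rho(t)>0\}$. We write $\ell_\rho\in\Lambda_k$
if
\begin{enumerate}
\item $\ell_\rho$ is continuous on $(0,\infty)$ and strictly decreasing on
$(0,t^*)$, and
\item $w\mapsto\log\ell_\rho^{-1}(w^k)$ is concave on $(0,\ell_\rho(0+)^{1/k})$,
where $\ell_\rho^{-1}$ is the inverse of the restriction of $\ell_\rho$ to
$(0,t^*)$.
\end{enumerate}
\end{defi}

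\subsection{Auxiliary variable on the logarithmic scale}\label{sec:aux}

Assume $\ell_\rho\in\Lambda_k$. Put $a:=-\log t^*$ and
\[
r(s):=\ell_\rho(e^{-s})^{1/k}=\lambda_d(\{V\le s\})^{1/k}.
\]
On $(a,\infty)$ this is the inverse of the strictly increasing convex function
$w\mapsto-\log\ell_\rho^{-1}(w^k)$. Therefore \emph{$r$ is concave and strictly
increasing} on $(a,\infty)$. A positive concave function on the whole line is
constant, so $a>-\infty$, and $r(a)=0$ by continuity. The function $r^k$ is monotone
and continuous on $[a,\infty)$ and locally Lipschitz on $(a,\infty)$. Hence it is
absolutely continuous on compact subintervals of $[a,\infty)$. Define
\begin{equation}\label{eq:mq}
m(s):=\frac1Z\,e^{-s}\,r(s)^k,\qquad
q(s):=\frac1Z\,e^{-s}\,(r^k)'(s)=m(s)+m'(s).
\end{equation}
Identities between derivatives are meant almost everywhere, and integrals without
limits are taken over $(a,\infty)$ with respect to Lebesgue measure.

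The image of $\lambda_d$ under $V$ has distribution function $r^k$, and $\pi$ has
density $e^{-V}/Z$. Thus \emph{$q$ is the density of $V$ under $\pi$}. Since $r$
grows at most linearly and $q/m=kr'/r$ decreases, $m$ and $m'$ decay exponentially at
infinity. Moreover $m(a)=0$. Integration by parts therefore has no boundary terms:
\begin{equation}\label{eq:parts}
\int F'\,m=-\int F\,m'\qquad
\text{for all Lipschitz }F\colon[a,\infty)\to\mathbb{R}.
\end{equation}

\begin{lem}\label{lem:identity}
For every bounded measurable $f\colon G\to\mathbb{R}$ there is a Lipschitz function
$h\colon[a,\infty)\to\mathbb{R}$ such that $U_\rho f=h\circ V$ holds $\pi$-almost
everywhere and
\[
\langle f,U_\rho f\rangle_\pi=\|U_\rho f\|_{2,\pi}^2+\int(h')^2\,m.
\]
\end{lem}

\begin{proof}
For $s>a$ let $g(s)$ be the Lebesgue average of $f$ over $\{V\le s\}$, and put
\[
h(u):=e^{u}\int_u^\infty g(s)\,e^{-s}\dd s,\qquad u\ge a.
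\]
Then $U_\rho f=h\circ V$ by \eqref{eq:kernel}. The functions $g$ and $h$ are bounded
and $h'=h-g$, so $h$ and $h^2$ are Lipschitz. By Fubini's theorem,
\begin{align*}
\langle f,U_\rho f\rangle_\pi
&=\frac1Z\int_G f(x)\int_{V(x)}^\infty g(s)\,e^{-s}\dd s\dd x\\
&=\frac1Z\int_a^\infty g(s)\,e^{-s}\int_{\{V\le s\}}f(x)\dd x\dd s=\int g^2\,m.
\end{align*}
Insert $g^2=(h-h')^2=h^2-(h^2)'+(h')^2$ and apply \eqref{eq:parts} to $F=h^2$:
\[
\int g^2\,m=\int h^2\,(m+m')+\int(h')^2\,m.
\]
The first term on the right is $\int h^2q=\|h\circ V\|_{2,\pi}^2$.
\end{proof}

\begin{rem}\label{rem:identity}
The formula $\langle f,U_\rho f\rangle_\pi=\int g^2m$ expresses the known
factorization of $U_\rho$ through the auxiliary variable, see \cite{RU13,NRS21}. In
the variable $t=e^{-s}$, the map $g\mapsto h$ is Hardy's averaging operator, and the
integration by parts is a weighted form of the one in the standard proof of Hardy's
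inequality \cite[Theorem~327]{HLP52}.
\end{rem}

\subsection{Spectral gap result}

We come to the main theorem.

\begin{thm}[{\cite[Theorem~3.10]{NRS21}} for $k\in\mathbb{N}$]\label{thm:gap}
If $\ell_\rho\in\Lambda_k$ for some $k>0$, then
\[
\gap_\pi(U_\rho)\ge\frac1{k+1}.
\]
\end{thm}

It remains to bound the last term in Lemma~\ref{lem:identity} from below. We keep the
assumption and notation of Section~\ref{sec:aux}.

\begin{lem}\label{lem:variance}
Every Lipschitz function $h\colon[a,\infty)\to\mathbb{R}$ satisfies
\[
\Var_\pi(h\circ V)\le k\int(h')^2\,m.
\]
\end{lem}

\begin{proof}
Let $r'$ be the right derivative of $r$ on $(a,\infty)$. It is positive and
non-increasing. Put
\[
\psi:=\frac{r}{r'}-k.
\]
From $q=km\,r'/r$ and \eqref{eq:mq} we get $\psi q=k(m-q)=-km'$. For $a<u<v$, the
concavity of $r$ gives
\begin{equation}\label{eq:slope}
\psi(v)\ge\psi(u)+\frac{r(v)-r(u)}{r'(v)}\ge\psi(u)+(v-u).
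\end{equation}
In particular, $c:=\inf\{s>a\mid\psi(s)\ge0\}$ is finite, with $\psi<0$ on $(a,c)$
and $\psi\ge0$ on $(c,\infty)$. Letting $u\downarrow c$, respectively $v\uparrow c$,
in \eqref{eq:slope} shows that
\begin{equation}\label{eq:sign}
\psi(s)\ge s-c\quad\text{for }s>c,\qquad
\psi(s)\le s-c\quad\text{for }a<s<c.
\end{equation}
The function $I(s):=\int_c^s h'(u)^2\dd u$ is Lipschitz, non-negative for $s>c$ and
non-positive for $s<c$. By the Cauchy--Schwarz inequality and \eqref{eq:sign},
\[
(h(s)-h(c))^2\le(s-c)\,I(s)\le\psi(s)\,I(s),\qquad s>a.
\]
Multiply by $q$, integrate, and apply \eqref{eq:parts} to $F=I$:
\[
\Var_\pi(h\circ V)\le\int(h-h(c))^2\,q\le-k\int I\,m'=k\int(h')^2\,m.\qedhere
\]
\end{proof}

\begin{rem}\label{rem:variance}
Bounding a variance by the Cauchy--Schwarz inequality followed by an integration by
parts is Chen's proof \cite{Ch82} of Chernoff's inequality for the normal law.
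Cacoullos \cite{Ca82} adapted it to other distributions. What is specific to our
situation is \eqref{eq:slope}: the function $-km'/q$ has slope at least one.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $f$ be bounded with mean zero. Then $U_\rho f=h\circ V$ has mean zero as well, so
Lemma~\ref{lem:variance} and Lemma~\ref{lem:identity} give
\[
\Big(1+\frac1k\Big)\|U_\rho f\|_{2,\pi}^2
\le\|U_\rho f\|_{2,\pi}^2+\int(h')^2\,m
=\langle f,U_\rho f\rangle_\pi
\le\|f\|_{2,\pi}\,\|U_\rho f\|_{2,\pi}.
\]
Hence $\|U_\rho f\|_{2,\pi}\le\frac{k}{k+1}\|f\|_{2,\pi}$. Such functions $f$ are
dense in $L_2^0(\pi)$, and the theorem follows.
\end{proof}

\begin{rem}
No property of $\mathbb{R}^d$ was used. The proof is unchanged if $\lambda_d$ is
replaced, in the definitions of $\pi$, $U_t$ and $\ell_\rho$, by any $\sigma$-finite
measure on a measurable space. So it also proves the versions of
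Theorem~\ref{thm:gap} in \cite[Theorem~3.9]{RS24} and \cite[Section~3]{Sc23}.
\end{rem}

\subsubsection{Beyond the class $\Lambda_k$}

The first condition of Definition~\ref{def:Lambda} excludes densities with a flat top
and densities bounded away from zero. The latter do occur in
\cite[Corollary~3.1]{NRS21}, the gap bound for the targets of Theorem~\ref{thm:W}.
Both are covered if we keep one boundary term.

\begin{prop}\label{prop:general}
Let $k>0$ and assume only that $r(s)=\ell_\rho(e^{-s})^{1/k}$ is concave on
$(a,\infty)$, where $a=-\log t^*$. Then $\gap_\pi(U_\rho)\ge1/(k+1)$.
\end{prop}

\begin{proof}
We check that both lemmas remain true. Again $a>-\infty$, since otherwise $r$ would be
a positive constant, contradicting $\ell_\rho(t)\le Z/t$. The function $r$ is
right-continuous at $a$, but $r(a)$ may be positive. With $m$ and $q$ as in
\eqref{eq:mq}, the law of $V$ under $\pi$ has density $q$ on $(a,\infty)$ and an atom
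of mass $m(a)$ at $a$. Formula \eqref{eq:parts} becomes
\[
\int F'\,m=-\int F\,m'-F(a)\,m(a).
\]
In the proof of Lemma~\ref{lem:identity} this adds the term $h(a)^2m(a)$, which is
exactly the contribution of the atom to $\|h\circ V\|_{2,\pi}^2$.

In the proof of Lemma~\ref{lem:variance}, set $\psi:=\infty$ where $r'=0$. The
inequality $\psi(v)\ge\psi(u)+(v-u)$ persists, and so does \eqref{eq:sign}. The bound
$(h-h(c))^2q\le-kIm'$ holds as before where $r'>0$. It also holds where $r'=0$,
because there $q=0$, $m'=-m$ and $I\ge0$. Consequently,
\[
\Var_\pi(h\circ V)\le k\int(h')^2\,m+m(a)\,\big[(h(a)-h(c))^2+kI(a)\big].
\]
From $\psi\ge-k$ and \eqref{eq:sign} we get $c-a\le k$. Hence
$(h(a)-h(c))^2\le(c-a)|I(a)|\le-kI(a)$, and the bracket is non-positive. The proof of
Theorem~\ref{thm:gap} now applies without change.
\end{proof}

\subsubsection{Examples}

The first example needs no symmetry of the target. The second shows that the constant
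cannot be improved.

\begin{example}
Let $G$ be convex and $\rho$ log-concave. The sets $K_s:=\{V\le s\}$ are convex, and
$(1-\theta)K_u+\theta K_v\subseteq K_{(1-\theta)u+\theta v}$ for $\theta\in[0,1]$.
The Brunn--Minkowski inequality, see \cite{Ga02}, states that
\[
\lambda_d((1-\theta)A+\theta B)^{1/d}
\ge(1-\theta)\lambda_d(A)^{1/d}+\theta\lambda_d(B)^{1/d}
\]
for convex sets $A,B$ of positive finite volume. It gives the well-known concavity of
$s\mapsto\lambda_d(K_s)^{1/d}$ on $(a,\infty)$. By Proposition~\ref{prop:general},
every log-concave target on $\mathbb{R}^d$ satisfies
\[
\gap_\pi(U_\rho)\ge\frac1{d+1}.
\]
This contains \cite[Corollary~3.1]{NRS21}. Since
$\int m=Z^{-1}\int_0^\infty\ell_\rho(t)\dd t=1$, the case $h(s)=s$ of
Lemma~\ref{lem:variance} reads $\Var_\pi(\log\rho)\le d$. This is the sharp varentropy
bound of Nguyen and Wang, see \cite[Theorem~2.3]{FMW16}.
\end{example}

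\begin{example}
Let $\rho(x)=\exp(-\alpha|x|^\gamma)$ on $\mathbb{R}^d$ with $\alpha,\gamma>0$, and put
$k:=d/\gamma$. For $s\ge0$ the volume of $\{V\le s\}$ is proportional to $s^k$. Thus
$\ell_\rho\in\Lambda_k$, the law of $V$ under $\pi$ is the gamma distribution with
mean and variance $k$, and the Lebesgue average of $V$ over $\{V\le s\}$ is
$ks/(k+1)$. By \eqref{eq:kernel},
\[
U_\rho(V-k)=\frac{k}{k+1}(V+1)-k=\frac{k}{k+1}(V-k).
\]
So $V-k\in L_2^0(\pi)$ is an eigenfunction, and with Theorem~\ref{thm:gap} we obtain
\[
\gap_\pi(U_\rho)=\frac1{k+1}=\frac{\gamma}{d+\gamma}.
\]
The bound is therefore attained for every $k>0$ in every dimension; compare the
question following \cite[Definition~3.10]{RS24}. For the standard normal distribution
the gap equals $2/(d+2)$.
\end{example}

\end{document}
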